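# How Long Must a Transient Value Table Remember?

Claude

*Autonomous unpublished manuscript*

## Abstract

Permanent–transient learning trains a fast value function by temporal differences, consolidates it into a slow one, and then resets or decays it. Anand and Precup (2026) analyze the linear case by treating the transient as converged whenever it is consolidated. We determine how far this can be relaxed when the transient is an exact table and the permanent is linear. Even with one stationary task, on-policy data and one feature, forgetting can make the permanent weight diverge almost surely.

We measure memory by the *budget* $\kappa$: the transient step size times the expected number of visits to the rarest state within the table's memory. In the limit of small transient steps, decay guarantees convergence on all finite ergodic chains when $\kappa>\gamma^2/(4(1-\gamma^2))$, and every budget below this threshold has a counterexample. For resets, the corresponding threshold is $\frac H4\ln\frac{H}{\ln H}+O(H)$ as $H=1/(1-\gamma)\to\infty$. At a fixed step size $\alpha$, the decay counterexamples persist up to $\alpha$ below the threshold, while no budget makes resets safe on all chains. Finally, consolidating each table entry once, with a correction at the current state, gives convergence at every budget.

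## 1 Introduction

A continual reinforcement learning agent has to adapt quickly without losing what it has learned. Complementary learning systems [8] assign these jobs to two learners. In the permanent–transient (PT) framework [1], a transient value function learns corrections to a permanent one. The corrections are periodically consolidated into the permanent and then forgotten. Anand and Precup [2] argue that the permanent should be parametric and the transient should be a precise, table-like memory. Their convergence analysis lets the transient reach its fixed point, but their algorithms reset or decay it after finitely many steps.

With an exact table, this difference might seem harmless. Consolidating and resetting after every step is linear TD(0). Consolidating a converged table is regression on the true values. Both procedures are stable.

We show that schedules between these extremes can diverge. The cause is that visit frequencies are counted twice: a frequent state receives more table updates, and it also appears more often in the consolidation buffer. For prediction with a tabular transient and a linear permanent, we prove the following.

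- **Sharp thresholds.** In the small-step limit, we find the exact worst-case memory requirement for decay, which is about $H/8$. For resets we find it up to $O(H)$, and it is asymptotically larger by a logarithmic factor. No mixture of reset times improves on decay by more than 19% (Theorem 5.3).
- **Fixed step sizes.** For $\alpha\le1/2$, per-step decay needs a budget of order $H$, with no dependence on mixing time. Resets can diverge on three states at arbitrarily large budgets (Theorem 5.4).
- **A repair.** A different consolidation rule converges for every step size in $(0,1]$, every period and every decay factor in $[0,1)$ (Theorem 6.1).

## 2 Background

**Permanent and transient value functions.** The decomposition goes back to Silver et al. [10]. We study
$$V^{(PT)}(s)=\phi(s)^\top\theta+w(s),$$
where the table $w$ starts at zero. A *schedule* consists of a step size $\alpha\in(0,1]$, a period $k\ge1$ and a decay factor $\lambda\in[0,1)$. At each step,
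$$w(S_t)\leftarrow w(S_t)+\alpha\big(R_{t+1}+\gamma V^{(PT)}(S_{t+1})-V^{(PT)}(S_t)\big).\tag{1}$$
At the end of period $n$,
$$\theta_{n+1}=\theta_n+\bar\alpha_n\sum_{t=nk}^{(n+1)k-1}w(S_t)\phi(S_t),\qquad\text{and then}\quad w\leftarrow\lambda w.\tag{2}$$
We call this PT-TD. The case $\lambda=0$ is Algorithm 1 of [2] with one-hot transient features and tasks of length $k$. The case $\lambda>0$ uses the forgetting schedule of its Algorithm 6.

**Existing guarantees.** The theory in [1] is for two tables. Theorem 5.5 of [2] treats linear approximators with separated timescales and no forgetting. For a tabular transient, it corresponds to an infinite budget. We know of no earlier stability threshold for PT-TD with finite memory.

**Divergence of TD.** Linear TD can diverge when states are weighted by a distribution other than the stationary one [4, 11]. Yu's example, reported in [7], gives on-policy divergence when the amount of bootstrapping depends on the state. In those examples the mismatch is put in by the designer. In ours it arises from (1) and (2).

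Antrobius and Zhang [3] show that unequal visit frequencies can destabilize off-policy average-reward TD. Their example uses a cycle with one wide layer, and our chains have a similar shape. Finite inner loops have also been studied for target networks [6, 12], where both loops use the same representation.

## 3 The Memory of a Transient Table

Let $P$ be the transition matrix, $d$ its stationary distribution, $D=\operatorname{diag}(d)$ and $d_{\min}=\min_s d(s)$. Write $\langle x,y\rangle_d=x^\top Dy$. Norms without a subscript are Euclidean. The table remembers about $k/(1-\lambda)$ steps, so we define the **budget**
$$\kappa=\frac{\alpha k\,d_{\min}}{1-\lambda}.$$

**The key matrix.** Run the chain in stationarity, and set
$$F_t=I-\alpha e_{S_t}(e_{S_t}-\gamma e_{S_{t+1}})^\top,\qquad G_t=F_{t-1}\cdots F_0 .$$
These matrices are nonnegative and have row sums at most one. The vector $u_t=G_tx$ is the result of tabular TD with zero rewards, started from $x$.

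Let $J$ be independent of the chain, with $\Pr(J=j)=(1-\lambda)\lambda^{j-1}$ for $j\ge1$. Let $N$ be the diagonal matrix of visit counts at times $(J-1)k,\dots,Jk-1$. The key matrix is $K=\frac1k\mathbb E[N(I-G_{Jk})]$, so
$$x^\top Kx=\|x\|_d^2-\frac1k\,\mathbb E\sum_{t=(J-1)k}^{Jk-1}x(S_t)\,u_{Jk}(S_t).\tag{3}$$

Under the assumptions of Section 5, Lemma A.2 gives the following two implications. They also fix what we mean by convergence and divergence.

- If (3) is positive for all $x\ne0$, PT-TD **converges**: for all rewards and all linearly independent features, $\theta_n$ tends almost surely to a deterministic limit independent of $\theta_0$.
- If (3) is negative for some $x$, PT-TD **diverges**: with zero rewards and the single feature $x$, we have $|\theta_n|\to\infty$ almost surely whenever $\theta_0\neq0$ and $\sup_n\bar\alpha_n$ is small enough.

In the second case the true value function is zero, so the permanent can represent it exactly.

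**Small steps.** Call $\xi=\alpha kJd_{\min}$ the *age* of the table. Its mean is $\kappa$. Fix the chain, and let $\alpha\to0$ along schedules for which $\xi$ converges in distribution to a law $\nu$ on $(0,\infty)$. By Lemma A.3,
$$K\to K_\nu=D\big(I-\mathbb E_\nu e^{-\xi B}\big),\qquad B=d_{\min}^{-1}D(I-\gamma P).\tag{4}$$
For **resets** ($\lambda=0$), $\nu$ is the point mass at $\kappa$. For **decay** ($k$ fixed and $\lambda\to1$), $\nu$ is exponential with mean $\kappa$.

We call $\nu$ **safe** if $x^\top K_\nu x>0$ for every finite irreducible aperiodic chain and every $x\ne0$. We call it **unsafe** if $x^\top K_\nu x<0$ for some such chain and some $x$. Thus a safe law gives convergence on each fixed chain, for all schedules far enough along the limit. An unsafe law gives divergence on one fixed chain, for all such schedules.

Some of our examples are periodic. Replacing $P$ by $(1-\varepsilon)P+\varepsilon I$ preserves $d$ and changes $K$ and $K_\nu$ continuously. A negative value on a periodic irreducible chain therefore gives an aperiodic counterexample. We make this replacement without further comment.

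## 4 Illustrations

### 4.1 Independent states

Draw the states independently. With probability $1/2$ the state is a hub, and otherwise it is one of $m$ equally likely leaves. The feature is $1$ on the leaves and $\gamma/4$ at the hub. Fix any $\gamma\in(0,1)$ and $T>0$, and take either small-step limit with $\alpha k/(1-\lambda)\to T$.

**Result.** The vector $\mathbb E_\nu e^{-\xi B}x$ equals $\mathbb E\,u(\zeta)$, where $u'=-D(I-\gamma P)u$, $u(0)=x$, and $\zeta$ is constant or exponential with mean $T$. The leaf values lie in $[1-t/(2m),1]$ at time $t$. As $m\to\infty$, the hub value therefore solves
$$u'=\tfrac12\big(\tfrac\gamma2(u+1)-u\big).$$
It increases from $\gamma/4$ towards $\gamma/(2-\gamma)$. Hence
$$x^\top K_\nu x\to\tfrac\gamma8\big(\tfrac\gamma4-\mathbb E\,u_{\rm hub}(\zeta)\big)<0 .$$
PT-TD diverges for large $m$, although the chain mixes in one step. The hub accumulates a correction that pushes $\theta$ away from zero. The leaves would push it back, but they are forgotten before their corrections accumulate.

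### 4.2 A practical schedule

Take $\gamma=0.9$ and $\alpha=0.3$, as in the image task of [2]. Take $k=32$ and any $\lambda\in[0,1)$, including that task's value $0.95$. The chain is
$$c_3\to c_2\to c_1\to\text{a uniformly random one of $m$ leaves}\to c_3 .$$
The feature is $1$ on the leaves and $\gamma^j/2$ at $c_j$.

**Result.** As $m\to\infty$, the probability that a leaf repeats by time $Jk$ tends to zero. Suppose none repeats. Then each leaf has value $1$ when it is used as a target, and value at least $1-\alpha$ afterwards.

Write $u(c_j)=\gamma^j(1+p_j)/2$ and $p_0=1$. Initially $p_1=p_2=p_3=0$, and a visit to $c_j$ sets $p_j\leftarrow(1-\alpha)p_j+\alpha p_{j-1}$. For $j\geq2$, the $i$-th visit to $c_j$ follows at least $i-1$ visits to $c_{j-1}$. By induction, $p_j\ge\Pr(\mathrm{Bin}(i,\alpha)\ge j)$ after $i$ visits.

Each period contains eight laps, so (3) gives
$$\limsup_{m\to\infty}4\,x^\top Kx\le\alpha-\sum_{j=1}^3\frac{\gamma^{2j}}4\Pr(\mathrm{Bin}(8,\alpha)\ge j)<0.3-(0.190+0.122+0.059)<0 .$$
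PT-TD therefore diverges for all large $m$.

## 5 Theoretical results

We now determine how much memory excludes such examples. Two assumptions hold throughout.

**Assumption 5.1.** The chain is finite, irreducible and aperiodic, with at least two states. The reward $R_{t+1}$ is a function of $(S_t,S_{t+1})$, and $\gamma\in(0,1)$.

**Assumption 5.2.** The permanent feature matrix $\Phi$ has full column rank. The step sizes $\bar\alpha_n>0$ are deterministic, with $\sum_n\bar\alpha_n=\infty$ and $\sum_n\bar\alpha_n^2<\infty$.

Define
$$H=\frac1{1-\gamma},\qquad\kappa_*=\frac{\gamma^2}{4(1-\gamma^2)},\qquad\kappa_\circ=\frac H4\ln\frac H{\ln H}.$$

> **Theorem 5.3 (Main result).** In the small-step limit:
>
> (a) For every $\gamma$, decay is safe if $\kappa>\kappa_*$ and unsafe if $0<\kappa<\kappa_*$.
>
> (b) For $H$ above an absolute constant, resetting is safe if $\kappa\ge\kappa_\circ+H$ and unsafe if $0<\kappa\le\kappa_\circ-2H$.
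>
> (c) For every $\gamma$, every age law with mean at most $0.81\,\kappa_*$ is unsafe.

*Proof.* The safe directions are Lemmas A.4 and A.5. The first bounds a resolvent of $B$. The second bounds the growth of tabular TD error in the stationary norm, which is the norm that consolidation uses.

The unsafe directions are Lemmas A.6 and A.7. They use a ring made of a narrow corridor followed by many wide layers. The corridor learns almost immediately, and it spreads the value at its exit over about $H$ frequently visited states. The wide layers learn at the rate set by $\kappa$. A geometric feature on the wide layers attains the decay threshold, and a Poisson-shaped feature gives the reset bound. ∎

> **Theorem 5.4 (Fixed step sizes).** Fix $\gamma\in(0,1)$ and $\alpha\in(0,1]$.
>
> (a) If $0<\kappa\le\kappa_*-\alpha$, then for every $k$ there are a chain and a decay factor, with budget $\kappa$, for which PT-TD diverges.
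>
> (b) If $k=1$ and $\alpha\le1/2$, then PT-TD converges on every chain for which $\kappa\ge H$.
>
> (c) If $\lambda=0$, then for every sufficiently large $k$ there is a three-state chain on which PT-TD diverges. Its stationary distribution does not depend on $k$, so its budget tends to infinity with $k$.

*Proof.* Part (a) is in Lemma A.7, part (b) is Lemma A.9, and part (c) is Lemma A.10. ∎

The chains in part (c) mix more slowly as $k$ grows. They show that the order of limits in Theorem 5.3(b) is necessary: under resets, how small $\alpha$ must be depends on the chain.

> **Corollary 5.5.** Let $\alpha<\kappa_*$ and fix $k$. There are arbitrarily large chains with $d_{\min}\ge1/(2|\mathcal S|)$ on which PT-TD diverges with a memory of
> $$\frac k{1-\lambda}\ge\Big(\frac{\kappa_*}\alpha-1\Big)|\mathcal S|\quad\text{steps}.$$

*Proof.* Apply Theorem 5.4(a) with $\kappa=\kappa_*-\alpha$, using the chains of Lemma A.6, and note that $d_{\min}\le1/|\mathcal S|$. ∎

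For example, at $\gamma=0.99$ and $\alpha=0.1$, divergence is possible even when every state is visited 120 times in expectation within the table's memory.

## 6 Once-per-Entry Consolidation

Corollary 5.5 makes long memory an impractical remedy in large state spaces. An alternative is to stop counting visits twice. Let $\tilde S=S_{(n+1)k}$ be the state occupied when period $n$ ends, and replace (2) by
$$\theta_{n+1}=\theta_n+\bar\alpha_n\Big(\sum_s w(s)\phi(s)-\alpha\,w(\tilde S)\phi(\tilde S)\Big),\qquad\text{and then}\quad w\leftarrow\lambda w.\tag{5}$$
The sum can be maintained incrementally, so no buffer is needed.

> **Theorem 6.1.** Under Assumptions 5.1 and 5.2, the updates (1) and (5) converge, in the sense of Section 3, for every $\alpha\in(0,1]$, $k\ge1$ and $\lambda\in[0,1)$.

*Proof.* Put $W_t=I-\alpha e_{S_t}e_{S_t}^\top\succeq0$ and $\mathcal E_t=u_t^\top W_tu_t$. By Lemma A.2, it suffices to show that $x^\top K'x>0$ for $x\neq0$, where $K'=\mathbb E[W_{Jk}(I-G_{Jk})]$. We have
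$$2x^\top W_t(x-u_t)=x^\top W_tx-\mathcal E_t+(x-u_t)^\top W_t(x-u_t).$$
Stationarity gives $\mathbb E[x^\top W_tx]=\mathbb E\,\mathcal E_0$. Lemma A.8 shows that $\mathcal E_t$ is nonincreasing on every trajectory, and it bounds the first decrease. Therefore
$$2x^\top K'x\ge\mathbb E[\mathcal E_0-\mathcal E_1]\ge\alpha(1-\gamma^2)\sum_s d(s)\big(1-P(s,s)\big)x(s)^2>0 .\qquad∎$$

## 7 Discussion and Conclusion

The analysis of [2] does not extend to arbitrary forgetting schedules, even when the transient is exact. With small steps, it extends to decay above the budget $\kappa_*$ and to resets above a budget of about $\frac14H\ln H$, and these thresholds are sharp. Decay and resets are thus not interchangeable. At a fixed step size $\alpha\le1/2$, per-step decay has a guarantee that is independent of mixing time, and resets have none.

These are worst-case results for prediction with an exact table and a linear permanent. They do not imply that the hashed tables and neural networks of [2] diverge on its benchmarks. Rule (5) changes the weighting of states, and we do not bound the approximation error of its limit. We also leave open the infimum of the means of safe age laws, which Theorem 5.3 places in $[0.81\kappa_*,\kappa_*]$.

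## References

[1] N. Anand and D. Precup. Prediction and control in continual reinforcement learning. *NeurIPS*, 2023. arXiv:2312.11669.

[2] N. Anand and D. Precup. Permanent and transient representations for continual reinforcement learning. arXiv:2611.07327, 2026.

[3] D. Antrobius and S. Zhang. On the divergence of differential temporal difference learning without local clocks. arXiv:2605.06874, 2026.

[4] L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

[5] M. Crouzeix and C. Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.*, 38(2), 2017.

[6] M. Fellows, M. Smith and S. Whiteson. Why target networks stabilise temporal difference methods. *ICML*, 2023.

[7] S. Ghiassian, B. Rafiee and R. Sutton. A first empirical study of emphatic temporal difference learning. arXiv:1705.04185, 2017.

[8] D. Kumaran, D. Hassabis and J. McClelland. What learning systems do intelligent agents need? Complementary learning systems theory updated. *Trends Cogn. Sci.*, 20(7), 2016.

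[9] D. McLeish. A maximal inequality and dependent strong laws. *Ann. Probab.*, 3(5), 1975.

[10] D. Silver, R. Sutton and M. Müller. Sample-based learning and search with permanent and transient memories. *ICML*, 2008.

[11] J. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control*, 42(5), 1997.

[12] X. Zhang and X. Zhang. Reversing two gradient steps can destabilize learning with rebuilt targets. arXiv:2612.01025, 2026.

## A Appendix

We use the inequality $\|Pv\|_d\le\|v\|_d$ from [11]. It follows from Jensen's inequality and also holds for complex $v$. We need one further published result.

> **Theorem A.1 (Crouzeix and Palencia [5]).** For every square matrix $B$ and every entire function $f$,
> $$\|f(B)\|\le(1+\sqrt2)\sup\{|f(v^*Bv)|:\ v\text{ complex},\ \|v\|=1\}.$$

### A.1 From key matrices to iterates

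Let $X_n=(S_{nk},\dots,S_{(n+1)k})$, and let $w_n$ be the table at the end of period $n$, before decay. Both (2) and (5) have the form
$$\theta_{n+1}=\theta_n+\bar\alpha_n\Phi^\top M_nw_n,$$
where $M_n$ is a fixed matrix function of $X_n$. Put $A=\Phi^\top\mathbb E[M_{J-1}(I-G_{Jk})]\Phi$, with the expectation taken in stationarity. This equals $k\Phi^\top K\Phi$ for (2) and $\Phi^\top K'\Phi$ for (5).

> **Lemma A.2.** If $A+A^\top\succ0$, then $\theta_n$ converges almost surely to a deterministic limit independent of $\theta_0$. If there is one feature, the rewards are zero, $A<0$, $\theta_0\ne0$ and $\sup_n\bar\alpha_n$ is small enough, then almost surely $\ln|\theta_n|\sim|A|\sum_{i<n}\bar\alpha_i$.

*Proof.* **Unrolling the table.** Let $\bar F_n$ be the product of the matrices $F_t$ over period $n$. Then
$$w_n=\lambda\bar F_nw_{n-1}-(I-\bar F_n)\Phi\theta_n+c_n,$$
where $c_n$ is a function of $X_n$ that vanishes for zero rewards. Write $\Pi_{n,j}=\bar F_n\cdots\bar F_{n-j+1}$ and $\Pi_{n,0}=I$. Iterating gives
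$$\theta_{n+1}=\theta_n+\bar\alpha_n\sum_{j=0}^n\lambda^j\big(b_{n,j}-A_{n,j}\theta_{n-j}\big),\tag{6}$$
where
$$A_{n,j}=\Phi^\top M_n(\Pi_{n,j}-\Pi_{n,j+1})\Phi,\qquad b_{n,j}=\Phi^\top M_n\Pi_{n,j}c_{n-j}.$$
These are uniformly bounded functions of $X_{n-j},\dots,X_n$. Set $A_n=\sum_{j\le n}\lambda^jA_{n,j}$ and $b_n=\sum_{j\le n}\lambda^jb_{n,j}$. Summation by parts shows that the stationary mean of the first series, extended over all $j\geq0$, is $A$. Let $b$ be the corresponding mean of the second.

**Noise.** We use McLeish's decomposition [9]. Let $\mathbb E_i$ condition on $X_0,\dots,X_i$, with $\mathbb E_{-1}=\mathbb E$. There are constants $C$ and $\omega<1$ such that
$$\|\mathbb E_{n-i}A_n-A\|\le C\omega^i\qquad(0\le i\le n+1).$$
Indeed, the terms with $j\ge i/2$ have total size $O(\lambda^{i/2})$, and geometric mixing applies to the others. Now write
$$A_n-\mathbb EA_n=\sum_{i=0}^n(\mathbb E_{n-i}-\mathbb E_{n-i-1})A_n .$$
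For fixed $i$, the summands are martingale differences in $n$ of size $O(\omega^i)$. Apply Doob's inequality for each $i$ and sum over $i$. The supremum of the partial sums of $\sum_{n\ge n_0}\bar\alpha_n(A_n-\mathbb EA_n)$ then has $L^2$ norm $O\big((\sum_{n\ge n_0}\bar\alpha_n^2)^{1/2}\big)$. Hence $\sum_n\bar\alpha_n(A_n-A)$ converges almost surely, and likewise $\sum_n\bar\alpha_n(b_n-b)$. Fix a trajectory on which both converge.

**Convergence.** Shifting $\theta$ by $A^{-1}b$, we may assume $b=0$. Let $\mu_n=1+\max_{j\le n}\|\theta_j\|$. By (6), $\|\theta_{n+1}-\theta_n\|=O(\bar\alpha_n\mu_n)$. Dominated convergence in $j$ then gives
$$\theta_{n+1}=\theta_n+\bar\alpha_n\big(b_n-A_n\theta_n+o(\mu_n)\big).$$
Fix a small $h>0$. From a sufficiently late index onward, split the indices into blocks whose step sizes sum to some $h'\in[h,2h]$. On a block from $n$ to $n'$, the iterates move by $O(h\mu_n)$, and
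$$\theta_{n'}=(I-h'A)\theta_n+O(h^2\mu_n).$$
Thus $\|\theta_{n'}\|\le(1-ah)\|\theta_n\|+C'h^2\mu_n$, where $a>0$ and $C'$ do not depend on $h$.

Let $Z$ be the maximum of the value of $\mu$ at the start of the first block and the norms at the block endpoints so far. For small $h$ we have $\mu_n\le3Z$, and so $\|\theta_{n'}\|\le Z$. Hence $Z$ never increases, and the iterates are bounded. The same inequality now gives $\limsup_n\|\theta_n\|=O(h\sup_n\mu_n)$. Let $h\to0$.

**Divergence.** Put $\chi=(1+\lambda)/2\in(\lambda,1)$. If $\theta_{i+1}/\theta_i\ge\chi$ for all $i<n$, then $0<\theta_{n-j}/\theta_n\le\chi^{-j}$. By (6), $\theta_{n+1}/\theta_n=1+O(\bar\alpha_n)$ with a deterministic constant. For small $\sup_n\bar\alpha_n$, this closes the induction.

It follows that $\theta_{n-j}/\theta_n\to1$ for each $j$. By dominated convergence,
$$\ln(\theta_{n+1}/\theta_n)=-\bar\alpha_n\big(A_n+o(1)\big).$$
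Summing over $n$ proves the claim. ∎

> **Lemma A.3.** The limit (4) holds.

*Proof.* Split time into groups of $\ell$ steps, with $\alpha\ell\le1$. Expand the product of the $F_t$ over one group to first order in $\alpha$. By the ergodic theorem, its expected $\infty$-norm distance from $e^{-\alpha\ell D(I-\gamma P)}$ is at most $\alpha\ell\varepsilon_\ell+C\alpha^2\ell^2$, where $\varepsilon_\ell\to0$. All these matrices have $\infty$-norm at most one, so telescoping gives
$$\mathbb E\|G_t-e^{-\alpha td_{\min}B}\|_\infty\le\min\{2,\ \alpha t(\varepsilon_\ell+C\alpha\ell)+C\alpha\ell\}.$$
The variables $\alpha Jk$ are tight. Letting $\alpha\to0$ and then $\ell\to\infty$ shows that $\mathbb E\|G_{Jk}-e^{-\xi B}\|_\infty\to0$. Finally, $N/k$ is bounded, $\mathbb E[N/k\mid J]=D$, and $e^{-\xi B}$ is bounded and continuous in $\xi$. ∎

### A.2 Sufficient memory

Put $\Lambda=D/d_{\min}\succeq I$, so that $B=\Lambda(I-\gamma P)$. Write $\langle v,v'\rangle_\Lambda=v^*\Lambda v'$.

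> **Lemma A.4.** Decay is safe if $\kappa>\kappa_*$.

*Proof.* For the exponential law, $\mathbb E_\nu e^{-\xi B}=(I+\kappa B)^{-1}$. Given $x\ne0$, set
$$u=(I+\kappa B)^{-1}x,\qquad g=(I-\gamma P)u,\qquad v=x-u=\kappa\Lambda g\ne0 .$$
We have $\|u-g\|_d=\gamma\|Pu\|_d\le\gamma\|u\|_d$. After completing the square, this reads
$$\Big\|u-\frac g{1-\gamma^2}\Big\|_d\le\frac\gamma{1-\gamma^2}\|g\|_d .$$
Also $\langle g,v\rangle_d\ge\kappa\|g\|_d^2$, because $\Lambda\succeq I$ is diagonal. Therefore
$$x^\top K_\nu x=\|v\|_d^2+\langle u,v\rangle_d\ge\|v\|_d^2+\frac{\kappa\|g\|_d^2-\gamma\|g\|_d\|v\|_d}{1-\gamma^2}\ge\Big(1-\frac{\kappa_*}\kappa\Big)\|v\|_d^2>0 .\qquad∎$$

For resets, define the decreasing function $\Psi(\kappa)=H\kappa^{-1/2}e^{-2\kappa/H}$. For each fixed real $c$, substitution gives
$$\Psi(\kappa_\circ+cH)\to2e^{-2c}\qquad(H\to\infty).\tag{7}$$

> **Lemma A.5.** For every chain and every $\kappa\ge H$,
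> $$\|e^{-\kappa B}x\|_d^2\le(1+\sqrt2)\big(e^{-2\kappa/H}+\Psi(\kappa)\big)\|x\|_d^2 .$$
> In particular, for large $H$, resetting is safe when $\kappa\ge\kappa_\circ+H$.

*Proof.* **Changing norms.** Every solution of $u'=-Bu$ satisfies
$$\frac{d}{dt}\|u\|^2=-2\big(\|u\|_\Lambda^2-\gamma\langle u,Pu\rangle_\Lambda\big)\le-\frac2H\|u\|_\Lambda^2 .$$
Consequently $\|u(t)\|\le e^{-t/H}\|u(0)\|$ and $\int_\kappa^\infty\|u\|_\Lambda^2\,dt\le\frac H2\|u(\kappa)\|^2$. The derivative $u'$ solves the same equation. By Cauchy–Schwarz,
$$\|u(\kappa)\|_\Lambda^2=-2\int_\kappa^\infty\langle u,u'\rangle_\Lambda\,dt\le H\,\|u(\kappa)\|\,\|u'(\kappa)\|.\tag{8}$$

**Bounding the derivative.** Let $v$ be a complex unit vector, and put $z=v^*Bv$ and $r=\|v\|_\Lambda^2\ge1$. Then $|z-r|\le\gamma r$. We can therefore write $\operatorname{Re}z=r/H+s$ with $s\ge0$, and
$$|z|^2\le2r\operatorname{Re}z-(1-\gamma^2)r^2=r^2/H^2+2rs .$$
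Since $\sqrt{2s}\,e^{-\kappa s}\le\kappa^{-1/2}$,
$$|ze^{-\kappa z}|\le\big(H^{-1}+\kappa^{-1/2}\big)\,r\,e^{-\kappa r/H}\le\big(H^{-1}+\kappa^{-1/2}\big)e^{-\kappa/H}.$$
The last step uses $\kappa\ge H$ and $r\ge1$. With $u(0)=x$, Theorem A.1 yields
$$\|u'(\kappa)\|=\|Be^{-\kappa B}x\|\le(1+\sqrt2)\big(H^{-1}+\kappa^{-1/2}\big)e^{-\kappa/H}\|x\|.$$
Insert this in (8), use $\|x\|\le\|x\|_\Lambda$, and multiply by $d_{\min}$. This gives the stated bound.

**Safety.** The factor in the bound decreases in $\kappa$. At $\kappa=\kappa_\circ+H$, it tends to $2(1+\sqrt2)e^{-2}<1$ by (7). Whenever it is below one, $x^\top K_\nu x=\|x\|_d^2-\langle x,e^{-\kappa B}x\rangle_d>0$. ∎

### A.3 Necessary memory

Let $(x_i)_{i\in\mathbb Z}$ be nonnegative and square-summable, and let $\nu$ be an age law. In this subsection we allow $\alpha=0$, which stands for the small-step limit. Define
$$y_i=\mathbb E_\nu\sum_{h\ge0}e^{-\xi}\frac{(\gamma\xi)^h}{h!}\,x_{i+h}\qquad(i\ge0),$$
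$$Q=\sum_{i\in\mathbb Z}x_i^2-y_0\sum_{j\ge1}\gamma^jx_{-j}-\sum_{i\ge0}x_i\big((1-\alpha)y_i+\alpha\gamma y_{i+1}\big).\tag{9}$$

> **Lemma A.6.** Suppose $Q<0$.
>
> (i) If $\alpha=0$, then $\nu$ is unsafe.
>
> (ii) If $\alpha>0$ and $\nu$ is exponential with mean $\kappa$, then for every $k$ there are a chain and a decay factor, with budget $\kappa$, for which PT-TD diverges.
>
> In both cases the chain can be taken arbitrarily large, with $d_{\min}\ge1/(2|\mathcal S|)$.

*Proof.* **The ring.** By monotone convergence, $Q$ remains negative if we set $x_i=0$ outside $-L\le i<L$, for some large $L$. Fix this truncation.

Arrange layers $-L,\dots,L-1$ in a cycle. Layer $i$ has $m_i=1$ state if $i<0$, and $m_i=m$ states if $i\ge0$. Each transition goes to a uniformly random state of the next layer. Every layer has stationary mass $1/(2L)$, so $d_{\min}=1/(2Lm)$ and $|\mathcal S|=L(m+1)$. Give the states of layer $i$ the feature $x_i$.

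Let $y_i(s)=\sum_he^{-s}\frac{(\gamma s)^h}{h!}x_{i+h}$, so that $y_i=\mathbb E_\nu y_i(\xi)$. These functions solve
$$y_i'=-y_i+\gamma y_{i+1},\quad y_i(0)=x_i\quad(0\le i<L),\qquad y_L\equiv0.\tag{10}$$
We let $m\to\infty$ with $L$ fixed. All value estimates below lie in $[0,\max_ix_i]$.

**Case (i).** The vector $u(s)=e^{-sB}x$ is constant on layers. On the wide layers it solves (10) with an additional nonnegative input to layer $L-1$. Hence $u_i(s)\ge y_i(s)$ for $0\le i<L$.

On the corridor, put $\Delta_j=u_{-j}-\gamma^ju_0$. Then $\Delta_0=0$ and $\Delta_j'=m(\gamma\Delta_{j-1}-\Delta_j)+O(1)$. By induction on $j$, $\Delta_j(s)\to0$ for each $s>0$. Fatou's lemma gives $\limsup_m2L\,x^\top K_\nu x\le Q<0$.

**Case (ii): mean values.** Set $\lambda=1-\alpha kd_{\min}/\kappa$, which lies in $(0,1)$ for large $m$. Realize $J$ as $\lceil Y/\ln(1/\lambda)\rceil$, where $Y$ is standard exponential. Then $\alpha kJd_{\min}\to\kappa Y$ almost surely.

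Condition on the layer of $S_0$. The states are now independent and uniform in known layers. Let $\bar u_t(i)$ be the average of $\mathbb Eu_t$ over layer $i$.

Suppose $S_t$ lies in layer $i$. The entries of $u_t$ in that layer depend only on $S_0,\dots,S_{t-1}$, and $u_t$ does not depend on $S_{t+1}$. Hence $\mathbb Eu_t(S_t)=\bar u_t(i)$ and $\mathbb Eu_t(S_{t+1})=\bar u_t(i+1)$, with layer indices read cyclically. Step $t$ thus changes only the $i$-th mean:
$$\bar u_{t+1}(i)=\bar u_t(i)+\frac\alpha{m_i}\big(\gamma\bar u_t(i+1)-\bar u_t(i)\big).$$

On the wide layers, a lap starting from layer $-L$ is an Euler step for (10), plus a nonnegative input. The step has size $\alpha/m=2L\alpha d_{\min}$ and nonnegative coefficients. An incomplete lap changes these layers by $O(1/m)$.

On the corridor, a lap maps $\Delta_j=\bar u(-j)-\gamma^j\bar u(0)$ to $(1-\alpha)\Delta_j+\alpha\gamma\Delta_{j-1}+O(1/m)$. Hence $\Delta_j\to0$ as $m$ and the number of laps grow. Whenever $\alpha td_{\min}\to s>0$, we conclude that
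$$\liminf_m\bar u_t(i)\ge y_i(s)\quad(0\le i<L),\qquad\liminf_m\bar u_t(-j)\ge\gamma^jy_0(s)\quad(1\le j\le L).$$

**Case (ii): the last period.** Condition also on $Y$, and consider a time $t$ in the sum (3). If $S_t$ is in layer $-j$, then $\mathbb Eu_{Jk}(S_t)=\bar u_{Jk}(-j)$. If $S_t$ is in a wide layer $i$, it is revisited within the period with probability at most $k/m$. Thus
$$\mathbb Eu_{Jk}(S_t)=(1-\alpha)\bar u_t(i)+\alpha\gamma\bar u_t(i+1)+O(k/m).$$
Average over the uniform initial layer and over $Y$. Fatou's lemma gives $\limsup_m2L\,x^\top Kx\le Q<0$. ∎

> **Lemma A.7.** The unsafe statements of Theorem 5.3 hold, and so does Theorem 5.4(a).

*Proof.* In each case we find a sequence with $Q<0$ and apply Lemma A.6. On the corridor, always take $x_{-j}=\gamma^jy_0/2$. The terms of (9) that involve negative indices then sum to
$$-\frac{y_0^2}4\sum_{j\ge1}\gamma^{2j}=-\kappa_*y_0^2.$$

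**A geometric feature.** Set
$$q=\frac\gamma{2-\gamma^2}<1,\qquad\rho=1-\gamma q=\frac{2(1-\gamma^2)}{2-\gamma^2},\qquad\eta=\kappa_*\rho=\frac{\gamma^2}{2(2-\gamma^2)}<\frac12 .$$
Then
$$(1-q^2)\kappa_*=\frac{\gamma^2(4-\gamma^2)}{4(2-\gamma^2)^2}=\eta(1+\eta).$$
Take $x_i=q^i$ for $i\ge0$. This gives $y_i=\sigma q^i$ with $\sigma=\mathbb E_\nu e^{-\rho\xi}$, and so
$$\frac{1-q^2}{\sigma^2}\,Q=\frac1\sigma\Big(\frac1\sigma-1+\alpha\rho\Big)-\eta(1+\eta).\tag{11}$$

For the exponential law, $1/\sigma=1+\kappa\rho$. The right side of (11) becomes
$$(\kappa+\alpha)\rho(1+\kappa\rho)-\kappa_*\rho(1+\kappa_*\rho).$$
This is negative when $\kappa<\kappa_*$ and $\kappa+\alpha\le\kappa_*$. That proves the unsafe part of Theorem 5.3(a), and Theorem 5.4(a).

For an arbitrary law with mean $\kappa\le0.81\kappa_*$, Jensen's inequality gives $1/\sigma\le e^{\kappa\rho}\le e^{0.81\eta}$. Since $\eta<1/2$, we have $\ln(1+\eta)/\eta\ge2\ln(3/2)>0.81$. Hence $1/\sigma<1+\eta$, and (11) is negative at $\alpha=0$. That proves Theorem 5.3(c).

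**A Poisson feature.** Let $\nu$ be the point mass at $\kappa$, and let $\alpha=0$. Take $x_i=e^{-\kappa}(\gamma\kappa)^i/i!$ for $i\ge0$, and put $\Gamma(\kappa)=\sum_{i\ge0}x_i^2$. Then $y_0=\Gamma$. Dropping the last sum in (9) gives
$$Q\le\Gamma(1-\kappa_*\Gamma).$$
By Parseval's identity,
$$\Gamma(\kappa)=\frac1{2\pi}\int_{-\pi}^\pi e^{-2\kappa(1-\gamma\cos\varphi)}\,d\varphi,$$
so $\Gamma$ is decreasing. For $\kappa\ge1$, restrict the integral to $|\varphi|\le\kappa^{-1/2}$ and use $1-\cos\varphi\le\varphi^2/2$. This yields
$$\kappa_*\Gamma(\kappa)\ge\frac{\kappa_*e^{-2\kappa/H}}{\pi e\sqrt\kappa}=\frac{\gamma^2}{4(1+\gamma)\pi e}\,\Psi(\kappa).$$
At $\kappa=\kappa_\circ-2H$, the right side tends to $e^3/(4\pi)>1$ by (7). For large $H$, it follows that $Q<0$ for every $0<\kappa\le\kappa_\circ-2H$. That proves the unsafe part of Theorem 5.3(b). ∎

### A.4 Fixed step sizes

> **Lemma A.8.** On every trajectory, $\mathcal E_t=\|u_t\|^2-\alpha u_t(S_t)^2$ satisfies
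> $$\mathcal E_t-\mathcal E_{t+1}\ge\alpha(1-\gamma^2)\,u_t(S_{t+1})^2\,\mathbf 1\{S_{t+1}\ne S_t\}.$$
> If $\alpha\le1/2$, then also $\mathcal E_t-\mathcal E_{t+1}\ge\frac\alpha H\,u_{t+1}(S_t)^2$.

*Proof.* Put $a=u_t(S_t)$, $b=u_t(S_{t+1})$ and $a_+=u_{t+1}(S_t)=(1-\alpha)a+\alpha\gamma b$.

If $S_{t+1}\ne S_t$, then $\mathcal E_t-\mathcal E_{t+1}=(1-\alpha)a^2+\alpha b^2-a_+^2$. Convexity gives $a_+^2\le(1-\alpha)a^2+\alpha\gamma^2b^2$, which proves the first bound. Cauchy–Schwarz gives
$$a_+^2\le\big(1-\alpha(1-\gamma^2)\big)\big((1-\alpha)a^2+\alpha b^2\big).$$
The decrease is therefore at least $\alpha(1-\gamma^2)a_+^2\ge\alpha a_+^2/H$.

If $S_{t+1}=S_t$, then $a_+=(1-\alpha/H)a$. The decrease is $(1-\alpha)(a^2-a_+^2)\ge2(1-\alpha)\alpha a_+^2/H$, which gives both bounds. ∎

> **Lemma A.9.** If $k=1$, $\alpha\le1/2$ and $\kappa\ge H$, then $x^\top Kx>0$ for all $x\ne0$.

*Proof.* We have $\Pr(J=j)\le1-\lambda$, $\mathcal E_t\geq 0$ and $\mathbb E\,\mathcal E_0<\|x\|^2\le\|x\|_d^2/d_{\min}$. Summing the second bound of Lemma A.8 gives
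$$\mathbb E\big[u_J(S_{J-1})^2\big]\le(1-\lambda)\sum_{t\ge0}\mathbb E\big[u_{t+1}(S_t)^2\big]\le\frac{(1-\lambda)H}\alpha\,\mathbb E\,\mathcal E_0<\frac H\kappa\|x\|_d^2 .$$
Since $\mathbb E[x(S_{J-1})^2]=\|x\|_d^2$, Cauchy–Schwarz in (3) completes the proof. ∎

> **Lemma A.10.** Theorem 5.4(c) holds.

*Proof.* Put $\varepsilon=\alpha\gamma/48$ and $\delta=\varepsilon^2/2$, and let $k>1/\delta$. The transitions $1\to2$, $2\to3$ and $3\to1$ have probabilities $1/k$, $1/(\delta k)$ and $1/k$, respectively. All other transitions are self-loops. Then $d=(1,\delta,1)/(2+\delta)$. Take $x=(\varepsilon,1,0)$.

Given $S_0=1$, consider the event that the first transition $1\to2$ is made at a step $t\in[k/2,k)$, and that no transition $3\to1$ occurs in the period. Its probability is at least
$$\big((1-1/k)^{\lceil k/2\rceil}-(1-1/k)^k\big)(1-1/k)^k\to(e^{-1/2}-e^{-1})e^{-1}>\tfrac1{12}.$$
On this event, state $1$ is visited at least $k/2$ times. Its last update uses the untouched value $x(2)=1$, so $u_k(1)\ge\alpha\gamma$.

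Every term of the sum in (3) is nonnegative. For large $k$, we therefore have
$$x^\top Kx\le d(1)\Big(\varepsilon^2+\delta-\frac{\varepsilon\alpha\gamma}{24}\Big)=-\frac{d(1)\,\varepsilon^2}2<0 .\qquad∎$$
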